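\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\En}{\widehat E_n}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\vect}{vec}

\begin{document}
\title{A short proof of asymptotic normality for surrogate-assisted inference with missing outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regression with an outcome that is missing at random usually calls for an estimate of the missing propensity. Park, Liang, Zhao and Zhong replace it by a trimmed kernel weight on an estimated low-dimensional subspace, and show that their one-step estimator is asymptotically normal. The usual cross-fitting argument does not apply directly, because the subspace is estimated from the whole sample and the trimming is discontinuous. This paper gives a short, self-contained proof. The preliminary estimates are rounded to a fine grid, a union bound is taken over the grid, and the randomness of the sample split shows that rounding rarely changes a trimming decision. No entropy bound, chaining or $U$-statistic expansion is used. The estimator and the rate conditions are unchanged, and the propensity does not vary with the sample size. The proof uses regularity conditions that the original main text does not spell out: moment, smoothness, density and kernel conditions, a random split, and numerical stability of the imputation fit.
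\end{abstract}

\section{Introduction}
\label{sec:intro}

Patient-reported outcomes are observed only for those who return a survey, and the chance of a reply can depend on many covariates. \citet{park} study inference for a coefficient of a working generalized linear model in this situation. They suppose that, once a surrogate is added to the covariates, the outcome depends on only a few linear combinations of them. Both the imputation model and a debiasing weight can then be fitted in low dimension. Their main result, Theorem~2 of the arXiv version, is that the resulting one-step estimator is asymptotically normal at the rate $n^{-1/2}$.

The estimator has the augmented weighting form of \citet{robins} and uses the de-correlated score of \citet{ning}. For such estimators, the shortest standard argument is sample splitting \citep{schick,dml}: condition on the training folds and apply Chebyshev's inequality. \citet{waage} use a single split to analyze debiasing weights fitted on a learned representation, with the representation learned from the training part alone. In \citet{park}, however, the subspace and the score direction are computed from all observations and then reused in every fold, so conditioning does not fix the nuisance estimates. The weight also jumps when an estimated denominator crosses a threshold. Dependence and random trimming of this kind are commonly treated by uniform expansions of kernel estimators, as in \citet{ejl}.

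In this work, I replace such expansions by a count. The reused estimate has fixed dimension, so after rounding it has only polynomially many values, and a union bound over them costs a factor $\sqrt{\log n}$. One inequality for finite families then controls the kernel averages and both linear remainders. The remaining issue is that rounding may move a denominator across the threshold. The Littlewood--Offord inequality of \citet{erdos}, applied to the random split, shows that this affects only $o_p(\sqrt n)$ observations.

Most of the ingredients are classical. Rounding a preliminary estimator is Le Cam's device \citep[Section~5.7]{vdv}, although here it occurs only in the proof. The union bound over short descriptions appears in \citet{dwork}. Grids combined with exponential inequalities are standard for kernel averages \citep{hansen}. The splitting of the score into four terms is the usual one for doubly robust estimators, and swapping paired observations goes back to \citet{vc}. I do not know of an earlier use of Erd\H{o}s's inequality to handle trimming.

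The original proof and variance formula are in supporting material that I could not consult. I therefore derive the variance afresh and make no line-by-line comparison. The conditions that I use beyond the printed assumptions are listed separately. One of them concerns the fitting of the imputation model, and the theorem is false for arbitrary fitting methods if it is simply dropped.

Section~\ref{sec:method} defines the estimator, Section~\ref{sec:theory} states the assumptions and the theorem, and Section~\ref{sec:disc} discusses the argument. All proofs follow in the Supplemental Materials.

\section{Method}
\label{sec:method}

The procedure in this section is that of \citet{park}. Let $X\in\mathbb R^p$ be the covariate, $Z$ the surrogate, and $W=(Z,X^\top)^\top$. The outcome $Y$ is seen when $R=1$. The data $O_1,\dots,O_n$ are independent copies of $O=(W,R,RY)$, whose law does not depend on $n$, and $\rho=P(R=1)\in(0,1)$. Write $\En$ for the sample mean. The target is the first coordinate of
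\[
\beta^*=\arg\min_\beta E[b(X^\top\beta)-YX^\top\beta],
\]
where $b''>0$ and $E[XX^\top]$ is positive definite. Missingness is at random: $Y\perp R\mid W$.

\subsection{First step: the subspace and the initial estimator}

The surrogate is informative, meaning that $Y\perp W\mid U$ for $U=\Gamma^\top W\in\mathbb R^d$ with $d<p$. Also $P(R=1\mid U)>0$. Put
\[
Q=g(U)=E[Y\mid W],\qquad \epsilon=Y-Q,\qquad \mu=b'(X^\top\beta^*).
\]
Missingness at random and the definition of $\beta^*$ give
\begin{equation}\label{eq:mean}
E[\epsilon\mid W,R]=0,\qquad E[(\mu-Q)X]=0 .
\end{equation}
From full-sample estimates $\wh\Gamma$ and $\wh g$, the initial estimator $\wh\beta$ minimizes $\En[b(X^\top\beta)-\wh g(\wh\Gamma^\top W)X^\top\beta]$.

\subsection{Second step: the score direction and the weighting function}

Let $H=E[b''(X^\top\beta^*)XX^\top]$ and $\wh H=\En[b''(X^\top\wh\beta)XX^\top]$. The directions $v$ and $\wh v$ minimize $t^\top Ht$ and $t^\top\wh Ht$ subject to $t_1=1$. With $e_1$ the first unit vector, the normal equations read
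\begin{equation}\label{eq:normal}
Hv=I^*e_1,\qquad \wh H\wh v=\bar Ie_1,\qquad I^*=1/(H^{-1})_{11},\qquad \bar I=1/(\wh H^{-1})_{11}.
\end{equation}
Let $V=X^\top v$, let $\eta_r$ be the density of $U$ given $R=r$, and set
\[
J_r(u)=E[V\mid U=u,R=r]\,\eta_r(u),\qquad r=0,1.
\]
As in the original definition of the weight, $J_0(U)=0$ almost surely on $\{J_1(U)=0\}$. Put $G=J_0/J_1$ where $J_1\ne0$, and $G=1$ elsewhere. Define
\[
a=1+\frac{1-\rho}{\rho}\,G(U),\qquad \xi=(aR-1)V .
\]
The weight $a$ is the function $\pi_*^{-1}$ of \citet{park}. When $G$ is bounded, every bounded $f$ satisfies
\begin{equation}\label{eq:balance}
E[\xi f(U)]=(1-\rho)\int (GJ_1-J_0)f=0 .
\end{equation}

\subsection{Implementation}

The sample is divided into a fixed number $N\ge2$ of equal folds $I_1,\dots,I_N$. Write $\En^{(k)}$ and $\En^{(-k)}$ for the means inside and outside $I_k$. Take a kernel $K$, a bandwidth $h$ and a threshold $c$, and let $K_h(u)=h^{-d}K(u/h)$. For a candidate value $\theta=(A,t,\varrho)$ of $(\Gamma,v,\rho)$, define
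\begin{align*}
\wh J_r(x;\theta)&=\En^{(-k)}\big[X^\top t\,K_h\{A^\top(W-x)\}\,\big|\,R=r\big],\\
a_\theta(x)&=\begin{cases}
1+\dfrac{1-\varrho}{\varrho}\,\dfrac{\wh J_0(x;\theta)}{\wh J_1(x;\theta)},&|\wh J_1(x;\theta)|>c,\\[2mm]
1/\varrho,&|\wh J_1(x;\theta)|\le c .
\end{cases}
\end{align*}
The index $k$ is suppressed, and an empty mean is zero. In the second case $x$ is said to be \emph{trimmed}. Let $\wh g_{k,A}$ be the fitted regression of $Y$ on $A^\top W$ from the data outside $I_k$.

Put $\wh\theta=(\wh\Gamma,\wh v,\En R)$. For an observation in $I_k$, set $\wh a=a_{\wh\theta}(W)$ and $\wh Q=\wh g_{k,\wh\Gamma}(\wh\Gamma^\top W)$. The one-step estimator is
\[
\widetilde\beta_1=\wh\beta_1-\bar I^{-1}\,\En\Big[\big\{b'(X^\top\wh\beta)-\wh Q+\wh aR(\wh Q-Y)\big\}X^\top\wh v\Big].
\]

\section{Theoretical properties}
\label{sec:theory}

The five assumptions below carry the numbers they have in \citet{park}. Throughout, $C$ and $\kappa$ are positive constants that may change between occurrences, and $x$ ranges over the support of $W$.

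\begin{assumption}\label{a1}
$W$ is bounded and $b''$ has a continuous derivative.
\end{assumption}

\begin{assumption}\label{a2}
For a bounded function $\psi$ with $E[R\psi]=0$, we have $\vect(\wh\Gamma-\Gamma)=\En[R\psi]+o_p(n^{-1/2})$. For some $\gamma_d>1/4$,
\begin{gather*}
\sup_x|\wh g(\wh\Gamma^\top x)-g(\Gamma^\top x)|=O_p(n^{-\gamma_d}),\\
\sup_x|(\wh g-g)(\wh\Gamma^\top x)-(\wh g-g)(\Gamma^\top x)|=o_p(n^{-1/2}),
\end{gather*}
and likewise with each $\wh g_{k,\wh\Gamma}$ in place of $\wh g$.
\end{assumption}

\begin{assumption}\label{a3}
$J_0$ and $J_1$ have bounded derivatives up to order $\nu\ge1$ on $\mathbb R^d$, and $G$ is bounded. The densities of $A^\top W$ are uniformly bounded for $A$ near $\Gamma$, and $\eta_1$ is bounded away from zero where it is positive.
\end{assumption}

\begin{assumption}\label{a4}
For some $\gamma_m\in(0,\infty)$ and all small $s>0$,
$P\{0<|E[V\mid U,R=1]|\le s\}\le Cs^{\gamma_m}$.
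\end{assumption}

\begin{assumption}\label{a5}
With $\delta=(nh^d/\log n)^{-1/2}+h^\nu+n^{-\gamma_d}$, the threshold is $c=\delta^{2/(2+\gamma_m)}$, and $n^{-\gamma_d}\delta^{\gamma_m/(2+\gamma_m)}=o(n^{-1/2})$.
\end{assumption}

This wording settles some points that the original leaves open. In Assumption~\ref{a2}, the influence function is centered and the bounds cover the fold-wise fits. In Assumption~\ref{a3}, smoothness holds on all of $\mathbb R^d$, which is what gives a kernel bias $h^\nu$ without boundary correction. The lower bound on the density is taken to refer to the complete cases; it is unnecessary when $\gamma_m\le1$ (Remark~\ref{rem:density}). The original also asks for differentiable densities, which I do not use.

The following conditions are not printed in the original main text.
\begin{description}
\item[(C1)] $g$ is continuously differentiable. Either $E|Y|^q<\infty$ for some $q>2$, or $\mathrm{Var}(Y\mid W)$ is bounded. The folds are drawn uniformly at random after $\wh\theta$ is computed, or else they are fixed and $\wh\theta$ is a symmetric function of the data.
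\item[(C2)] The kernel, of order $\nu$, is Lipschitz, and $|K(z)|+\|\nabla K(z)\|\le C(1+\|z\|)^{-d-\nu-1}$ almost everywhere. If $\gamma_d\ge1/2$, then $\delta=O(n^{-\kappa})$.
\item[(C3)] For some constant $L$, however large, and each $k$,
\[
\sup_{\|A-\wh\Gamma\|\le n^{-L}}\ \max_{i\in I_k}|\wh g_{k,A}(U_i)-\wh g_{k,\wh\Gamma}(U_i)|=o_p(n^{-1/2}).
\]
\item[(C4)] If $d=1$, then replacing $\Gamma$ by a nearby $A$ in the definition of $J_r$ changes $J_r$ by $O(\|A-\Gamma\|)$ in the supremum norm.
\end{description}

The gradient of $g$ in (C1) appears in the variance. Condition (C2) admits the Gaussian kernel, its higher-order versions, and all compactly supported Lipschitz kernels of order $\nu$. For $\gamma_d<1/2$, the bound $\delta=O(n^{-\kappa})$ already follows from Assumption~\ref{a5}.

Condition (C3) says that the fit ignores the remote decimal places of $\wh\Gamma$. Consider kernel regression, which \citet{park} use, with a bounded Lipschitz kernel and a bandwidth of at least $n^{-C}$. On the event $\max_j|R_jY_j|\le n$, its numerator and denominator are polynomially bounded and polynomially Lipschitz in $A$. So (C3) holds whenever, with probability tending to one, the denominators at the $U_i$ exceed $n^{-C}$ in absolute value. Remark~\ref{rem:stable} shows that (C3) cannot simply be omitted.

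\begin{theorem}\label{thm}
Under Assumptions~\ref{a1}--\ref{a5} and (C1)--(C4), $\widetilde\beta_1-\beta_1^*=\En[\phi]+o_p(n^{-1/2})$, where
\[
\phi=-\frac{(\mu-Q-aR\epsilon)V+R\,D^\top\psi}{I^*},\qquad D=\vect E[\xi\,W\,\nabla g(U)^\top].
\]
Hence $\sqrt n(\widetilde\beta_1-\beta_1^*)\to N(0,\sigma^2)$ in distribution, with $\sigma^2=E[\phi^2]$.
\end{theorem}

The term $RD^\top\psi$ is the contribution of the estimated subspace. It vanishes in the following case.

\begin{corollary}\label{cor}
Suppose in addition that $P(R=1\mid W)=\pi(U)$ and that $J_1(U)\ne0$ almost surely. Then $\phi=\{Q-\mu+R\epsilon/\pi(U)\}V/I^*$, the augmented inverse propensity influence function.
\end{corollary}

\section{Discussion}
\label{sec:disc}

The proof is short because it needs little about each estimate. For $\wh\beta$ and $\wh v$, a rate suffices. For the weight, a pointwise bound on its error suffices, and neither the weight nor the kernel averages are linearized. The product of the two nuisance errors is bounded in absolute value, with no appeal to independence. Only two remainders need cancellation, and the same union bound treats both.

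The theorem concerns a fixed propensity and fixed dimensions, as does Theorem~2 of \citet{park}. Their supporting material also treats a response rate that tends to zero. That case, and the validity of the bootstrap, are not addressed here.

\bigskip
\begin{center}{\large\bf Supplemental Materials}\end{center}
\appendix

\section{Preliminary estimates and rounding}

Put $\alpha=n^{-\min(\gamma_d,1/2)}$ and $\lambda=\delta/c=c^{\gamma_m/2}$. By Assumption~\ref{a5} and (C2), each of $\delta$, $c$ and $\lambda$ is $O(n^{-\kappa})$. Thus $h\to0$, $nh^d/\log n\to\infty$, and for large $n$
\begin{equation}\label{eq:rates}
n^{-1/2}\le\alpha\le\delta\le\lambda,\qquad \delta=o(c),\qquad \alpha^2\le\alpha\lambda=o(n^{-1/2}).
\end{equation}

By \eqref{eq:mean} and Assumption~\ref{a2}, the convex criterion defining $\wh\beta$ has gradient $O_p(\alpha)$ at $\beta^*$. With probability tending to one, its Hessian is bounded below by a fixed positive definite matrix on the unit ball around $\beta^*$. Hence $\wh\beta-\beta^*=O_p(\alpha)$. Assumption~\ref{a1} then gives $\wh H-H=O_p(\alpha)$, and \eqref{eq:normal} gives
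\begin{equation}\label{eq:first}
\wh v-v=O_p(\alpha),\qquad \bar I-I^*=O_p(\alpha).
\end{equation}

Fix a small ball $\Theta$ around $(\Gamma,v,\rho)$, and increase $L$ in (C3) so that $L\ge5$. Choose a deterministic set $\Theta_n\subset\Theta$ of at most $n^C$ points that comes within $n^{-L}$ of every point of $\Theta$. Let $\check\theta=(\check\Gamma,\check v,\check\rho)$ be a point of $\Theta_n$ nearest to $\wh\theta$. With probability tending to one $\wh\theta\in\Theta$, and then, since $K$ is bounded and Lipschitz,
\begin{equation}\label{eq:round}
\sup_x|\wh J_r(x;\wh\theta)-\wh J_r(x;\check\theta)|\le Ch^{-d-1}n^{-5}\le n^{-2}.
\end{equation}

A random split can be realized by shuffling the sample after computing $\wh\theta$ and cutting it into blocks. So in both cases of (C1) the sets $I_k$ may be taken as fixed, and the law of $(O_1,\dots,O_n,\wh\theta)$ is invariant under permutations of the $O_i$. Since $N$ is fixed, each bound below need only be proved for one fold $I_k$.

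\section{Three lemmas}

\begin{lemma}\label{lem:max}
Let $\wh E$ be the mean over at least $n/N$ independent copies of $O$. Let $\mathcal F$ be a set of at most $n^C$ functions with $|f|\le F$. Let $s>0$ and $\tau=s\sqrt{n/\log n}$. If $Ef^2\le s^2$ for all $f\in\mathcal F$ and $E[F^21\{F>\tau\}]\le s^2$, then
\[
\max_{f\in\mathcal F}|\wh Ef-Ef|=O_p\big(s\sqrt{\log n/n}\big).
\]
The bound is uniform over such families, so it can be applied conditionally on independent data.
\end{lemma}

\begin{proof}
The claimed rate is $s^2/\tau$. By Bernstein's inequality,
\[
P\big\{|(\wh E-E)[f1\{F\le\tau\}]|>Ms^2/\tau\big\}\le2\exp\Big\{-\frac{M^2\log n}{N(2+4M/3)}\Big\}.
\]
For a large constant $M$, the sum of these bounds over $\mathcal F$ tends to zero. The discarded parts are all at most $(\wh E+E)[F1\{F>\tau\}]$, whose mean is at most $2s^2/\tau$.
\end{proof}

The error of the weight is measured against
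\[
\omega=\lambda+B,\qquad B=1\{0<|J_1(U)|\le2c\}.
\]
Assumption~\ref{a4} and the lower bound on $\eta_1$ give $E[B]=O(c^{\gamma_m})=O(\lambda^2)$. With (C1) and H\"older's inequality, this yields
\begin{equation}\label{eq:omega}
E[R\omega]=O(\lambda),\qquad E[R\epsilon^2\omega^2]=O(n^{-\kappa}).
\end{equation}

\begin{lemma}\label{lem:weight}
For both $\theta=\wh\theta$ and $\theta=\check\theta$, and for $r=0,1$,
\[
\max_{i\in I_k}|\wh J_r(W_i;\theta)-J_r(U_i)|=O_p(\delta),\qquad
\max_{i\in I_k}\frac{|a_\theta(W_i)-a_i|}{\omega_i}=O_p(1).
\]
\end{lemma}

\begin{proof}
Condition on fold $k$. Apply Lemma~\ref{lem:max} to the other folds and the functions
\[
1\{R=r\}\,X^\top t\,K_h\{A^\top(W-W_i)\},\qquad (A,t,\varrho)\in\Theta_n,\quad i\in I_k .
\]
Their second moments are at most $s^2=Ch^{-d}$, and they are bounded by $Ch^{-d}=o(\tau)$. So their sample means are uniformly within $O_p(\delta)$ of their expectations.

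After division by $P(R=r)$, such an expectation is $E[X^\top t\,K_h(A^\top W-u)\mid R=r]$ with $u=A^\top W_i$. It is compared with $J_r(U_i)$ in three steps.
\begin{itemize}
\item Replacing $t$ by $v$ costs $O(\|t-v\|)$, because the density of $A^\top W$ is bounded.
\item Replacing $A^\top W$ by $U$ costs $O(\|A-\Gamma\|)$ if $d=1$, by (C4). If $d\ge2$ and $\|A-\Gamma\|\le h$, it costs $O(\|A-\Gamma\|/h)$, by integrating the gradient bound in (C2) against $\eta_r$.
\item What remains is $\int K_h(z-u)J_r(z)\,dz=J_r(U_i)+O(h^\nu+\|A-\Gamma\|)$, by Taylor's formula.
\end{itemize}
At $\check\theta$ all these errors are $O_p(\delta)$. Indeed, $\check v-v=O_p(\alpha)$, $\check\Gamma-\Gamma=O_p(n^{-1/2})$, and $n^{-1/2}/h\le\delta\to0$ when $d\ge2$. The frequency of $R=r$ outside $I_k$ is $P(R=r)+O_p(n^{-1/2})$. This proves the first claim for $\check\theta$, and \eqref{eq:round} transfers it to $\wh\theta$.

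For the second claim, we may suppose that the errors just bounded are at most $c/2$. Both $\En R$ and $\check\rho$ equal $\rho+O_p(\lambda)$. If $W_i$ is not trimmed, then $J_1(U_i)\ne0$ and, uniformly in $i$,
\[
\frac{\wh J_0}{\wh J_1}-G=\frac{(\wh J_0-J_0)-G(\wh J_1-J_1)}{\wh J_1}=O_p(\delta/c)=O_p(\lambda).
\]
If $W_i$ is trimmed, then $a_\theta(W_i)=1/\varrho$ and $|J_1(U_i)|\le2c$. Either $J_1(U_i)=0$, so that $a_i=1/\rho$, or $B_i=1$ and it suffices that both weights are bounded.
\end{proof}

The next proof uses the following inequality of \citet{erdos}. If $x_1,\dots,x_M$ are real numbers with $|x_l|>\ell$, then at most $\binom{M}{\lfloor M/2\rfloor}\le2^M/\sqrt{M+1}$ subsets of them have their sum in a given closed interval of length $\ell$. (One reduces to positive $x_l$. These subsets then form an antichain, and Sperner's theorem applies.)

\begin{lemma}\label{lem:tie}
$\En^{(k)}\big[\,|R\epsilon|\,|a_{\wh\theta}(W)-a_{\check\theta}(W)|\,\big]=o_p(n^{-1/2})$.
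\end{lemma}

\begin{proof}
By \eqref{eq:round} and Lemma~\ref{lem:weight}, the following holds uniformly in $i\in I_k$ with probability tending to one. If $\wh\theta$ and $\check\theta$ make the same trimming decision at $W_i$, the two weights differ by $O_p(n^{-2}/c)=o_p(n^{-1/2})$. Otherwise they differ by $O_p(1)$, we have $B_i=1$, and the event
\[
\mathcal T_i=\big\{\wh\theta\in\Theta,\ \big||\wh J_1(W_i;\wh\theta)|-c\big|\le n^{-2}\big\}
\]
occurs. Now $E[|R\epsilon|B]\to0$ by \eqref{eq:omega}. By Markov's inequality it is therefore enough to show that
\begin{equation}\label{eq:tie}
P(\mathcal T_i\mid O_i)\le Cn^{-1/2}.
\end{equation}

On $\mathcal T_i$, multiply by the number of complete cases outside $I_k$. For one of the two choices of sign, this gives
\begin{equation}\label{eq:sum}
\Big|\sum_{j\notin I_k}y_j\Big|\le\frac1n,\qquad\text{where } y_j=R_j\big[X_j^\top\wh v\,K_h\{\wh\Gamma^\top(W_j-W_i)\}\pm c\big].
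\end{equation}
Since $\eta_1$ is bounded, there is a constant $s_0>0$ such that $P(\|U-u\|\ge2s_0\mid R=1)\ge1/2$ for all $u$. Call observation $j$ \emph{far} if $R_j=1$ and $\|U_j-U_i\|\ge2s_0$. If $\Theta$ is small enough and $\wh\theta\in\Theta$, a far observation has $\|\wh\Gamma^\top(W_j-W_i)\|\ge s_0$. Its kernel term is then $O(h^\nu)=o(c)$ by (C2), so $|y_j|\ge c/2>2/n$. An observation with $R_j=0$ has $y_j=0$.

Match the indices in $I_k\setminus\{i\}$ with distinct fixed partners outside $I_k$. Call a pair \emph{mixed} if one member is far and the other has $R=0$. Given $O_i$, the number $M$ of mixed pairs is binomial, with $n/N-1$ trials and success probability at least $\rho(1-\rho)$. Hence
\[
E[(M+1)^{-1}\mid O_i]\le\frac{N}{n\rho(1-\rho)} .
\]
Swap the two observations of each pair according to an independent fair coin, keeping $\wh\theta$ fixed. This changes neither $O_i$ nor the joint law of the data and $\wh\theta$. Condition on the unswapped data, on $\wh\theta\in\Theta$, and on the coins of the pairs that are not mixed. After swapping, the sum in \eqref{eq:sum} is a constant plus a uniformly random subset sum of $M$ numbers, each larger than $2/n$ in absolute value. By Erd\H{o}s's inequality, \eqref{eq:sum} has conditional probability at most $(M+1)^{-1/2}$ for each sign. Averaging and Jensen's inequality give \eqref{eq:tie}.
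\end{proof}

\section{Proofs of Theorem~\ref{thm} and Corollary~\ref{cor}}

\begin{proof}[Proof of Theorem~\ref{thm}]
Taylor's formula gives $\En[\{b'(X^\top\wh\beta)-\mu\}X]=\wh H(\wh\beta-\beta^*)+O_p(\alpha^2)$. Since $\wh v^\top\wh H=\bar Ie_1^\top$, the initial estimator cancels:
\begin{equation}\label{eq:main}
\widetilde\beta_1-\beta_1^*=-\bar I^{-1}\wh v^\top(T_1+T_2+T_3-T_4)+O_p(\alpha^2),
\end{equation}
where
\begin{align*}
T_1&=\En[(\mu-Q-aR\epsilon)X], & T_2&=\En[(aR-1)(\wh Q-Q)X],\\
T_3&=\En[(\wh a-a)R(\wh Q-Q)X], & T_4&=\En[(\wh a-a)R\epsilon X].
\end{align*}
We have $T_1=O_p(n^{-1/2})$ by \eqref{eq:mean}, and $T_2=O_p(\alpha)$ by Assumption~\ref{a2}. Lemma~\ref{lem:weight}, \eqref{eq:omega} and \eqref{eq:rates} give
\[
\|T_3\|\le O_p(\alpha)\,\En[R\omega]=O_p(\alpha\lambda)=o_p(n^{-1/2}).
\]

To prepare $T_2$, put $\Delta_A=\wh g_{k,A}-g$. By Assumption~\ref{a2}, (C1) and (C3), uniformly on fold $k$,
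\begin{equation}\label{eq:Q}
\begin{split}
\wh Q-Q&=\Delta_{\wh\Gamma}(\wh\Gamma^\top W)+g(\wh\Gamma^\top W)-g(U)\\
&=\Delta_{\check\Gamma}(U)+W^\top(\wh\Gamma-\Gamma)\nabla g(U)+o_p(n^{-1/2}).
\end{split}
\end{equation}
In particular, $\max_{i\in I_k}|\Delta_{\check\Gamma}(U_i)|=O_p(\alpha)=o_p(n^{-1/4})$.

Write $[y]_m=y1\{|y|\le m\}$. Condition on the data outside $I_k$, and consider the coordinates of the functions
\[
\xi\,[\Delta_A(U)]_{n^{-1/4}}\qquad\text{and}\qquad R\epsilon X\,[a_\theta(W)-a]_{\omega\log n},
\qquad\theta=(A,t,\varrho)\in\Theta_n .
\]
These are now fixed functions of $O$. They have mean zero, by \eqref{eq:balance} and \eqref{eq:mean}. Their common envelope $C(n^{-1/4}+|R\epsilon|\,\omega\log n)$ has second moment $O(n^{-\kappa})$, by \eqref{eq:omega}. By Lemma~\ref{lem:max}, their means over fold $k$ are $o_p(n^{-1/2})$ uniformly in $\theta\in\Theta_n$, and hence at $\theta=\check\theta$. At that point, with probability tending to one, neither truncation is active on fold $k$, by the bound after \eqref{eq:Q} and by Lemma~\ref{lem:weight}. Therefore
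\begin{equation}\label{eq:linear}
\En^{(k)}[\xi\Delta_{\check\Gamma}(U)]=o_p(n^{-1/2}),\qquad
\En^{(k)}[R\epsilon X\{a_{\check\theta}(W)-a\}]=o_p(n^{-1/2}).
\end{equation}

The second bound in \eqref{eq:linear} and Lemma~\ref{lem:tie} give $T_4=o_p(n^{-1/2})$. The first, with \eqref{eq:Q} and the law of large numbers, gives
\[
v^\top T_2=\En[\xi(\wh Q-Q)]=D^\top\vect(\wh\Gamma-\Gamma)+o_p(n^{-1/2})=\En[RD^\top\psi]+o_p(n^{-1/2}).
\]
By \eqref{eq:first}, replacing $\bar I^{-1}\wh v$ by $v/I^*$ in \eqref{eq:main} costs $O_p(\alpha^2)=o_p(n^{-1/2})$. This proves the expansion. Since $\phi$ has mean zero and finite variance, the central limit theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Here $R\perp W\mid U$, so $J_r(u)=E[V\mid U=u]\,\eta_r(u)$ and $G(U)=\eta_0(U)/\eta_1(U)$. Bayes' rule gives $a=1/\pi(U)$. Hence $E[\xi\mid W]=0$ and $D=0$.
\end{proof}

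\section{Remarks on the conditions}

Neither remark is needed for the proofs above.

\begin{remark}\label{rem:density}
The lower bound on $\eta_1$ is used only for \eqref{eq:omega}, and there $E[RB]=O(\lambda)$ is enough. When $\gamma_m\le1$, this holds without the lower bound. Since $U$ is bounded, $P\{R=1,\ \eta_1(U)\le\lambda\}=O(\lambda)$. By Assumption~\ref{a4}, $P\{B=1,\ \eta_1(U)>\lambda\}\le C(c/\lambda)^{\gamma_m}\le Cc^{\gamma_m/2}=C\lambda$.
\end{remark}

\begin{remark}\label{rem:stable}
Without (C3), the conclusion can fail. Take a model that meets the other conditions, with $\gamma_d<1/2$ and $E|\xi|>0$. One example has $W$ uniform on the unit sphere of $\mathbb R^3$, $U=Z$, a linear working model, and $R$ an independent fair coin; then $J_0=J_1=0$ and $\xi=(2R-1)X^\top e_1$.

Let $\wh\Gamma$ be an injective measurable function of the unordered sample with values within $n^{-4}$ of $\Gamma$, so that $\psi=0$. A fitting method that receives $\wh\Gamma$ can recover every observation. It can thus return $g+\Delta$, where $|\Delta|\le n^{-\gamma_d}$ and $\Delta(U_i)=n^{-\gamma_d}\,\mathrm{sign}(\xi_i)$ for all $i$. With probability tending to one the $U_i$ are at least $n^{-3}$ apart, so $\Delta$ can be taken $2n^3$-Lipschitz, and Assumption~\ref{a2} holds. But $v^\top T_2=n^{-\gamma_d}\En|\xi|+o_p(n^{-1/2})$, while the bounds on the other terms of \eqref{eq:main} are unaffected. So $\sqrt n\,|\widetilde\beta_1-\beta_1^*|\to\infty$ in probability.
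\end{remark}

\end{document}
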